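# The Worst-Case Rate Loss of Matched-Order Markov Codebooks

Claude

*Autonomous unpublished manuscript*

## Abstract

Natural type selection for Markov sources, as proposed by Elshafiy and Rose, searches for the best random codebook among Markov chains of a prescribed order, the suggested choice being the order of the source. This paper determines how much rate that restriction can cost when source and codebook share a finite alphabet. At distortion $d$, the best matched-order codebook exceeds the rate-distortion function by at most the binary entropy $h(d)$ under Hamming distortion, and by at most $\frac12\log\frac43\approx0.208$ bit under squared error. The main result is that both constants are exact: they are approached by Markov sources with strictly positive transition probabilities, as the order and the alphabet size grow. The source's own law already meets the upper bounds, so in this limit no codebook training can improve the worst case. An explicit positive loss remains when the codebook order is any fixed multiple of the source order. For binary sources of large order under Hamming distortion, $2\delta(1-\delta)$ is the smallest distortion at which matched-order codebooks can be guaranteed to reach the rate-distortion function at level $\delta<1/2$. Under squared error, first-order sources can already lose $0.188$ bit.

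## 1 Introduction

In lossless coding, a Markov source of order $r$ is best served by a model of order $r$. In lossy coding the optimal reproduction differs from the source, and need not inherit its memory. The natural type selection (NTS) algorithm of Zamir and Rose [1] learns a reproduction distribution from codewords that meet the distortion constraint. Its extension to sources with memory [2] works with independent blocks, whose length must grow without bound. To avoid this growth, Elshafiy and Rose [3] restrict the codebook to Markov chains of a fixed order, and suggest using the order of the source. Their theorems address optimality within that class, while their conclusion speaks of reaching the rate-distortion bound. The distance between these two targets is the subject of this paper.

The closest earlier guarantees concern reproductions that have the law of the source. Steinberg and Gutman [4] showed, under suitable conditions, that string matching against a source-distributed database achieves at distortion $d$ the rate-distortion function at $d/2$. Yang and Kieffer [5] studied the exact rate of such schemes. Blau and Michaeli [6] proved the factor-two bound under squared error. These results bound the best matched-order codebook from above. They give no lower bound on it, because the optimized chain is free to differ from the source, and that freedom is the purpose of NTS.

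We show that in the worst case this freedom gains nothing. The table lists the rate loss at distortion $d$ for a source of order $r$ and the best codebook of order $M$ on the same finite alphabet. Here $0<\theta\le1$, and worst cases are taken over alphabets and sources.

| | Hamming | Squared error |
|---|---|---|
| Every source, $M\ge r$ | $\le h(d)$ | $\le\frac12\log\frac43$ |
| Worst case, $M=r\to\infty$ | $=h(d)$ | $=\frac12\log\frac43$ |
| Worst case, $M=\lfloor r/\theta\rfloor$, $r\to\infty$ | $\ge h(\theta d)-d\,h(\theta)$ | $\ge-\frac12\log(1-\theta/4)$ |

At matched order we also obtain the whole limiting tradeoff between excess rate and excess distortion. The lower bounds are the main contribution. They rest on sources that store their state in the noise that an optimal code discards. A Markov codebook can remember only what it has recently emitted. It must therefore emit noise of its own, and then spend rate to align that noise with the source's.

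Section 2 gives the background on random coding, and Section 3 reviews NTS and defines the loss. Section 4 states the results, Section 5 works out a first-order example, and Section 6 concludes. Full proofs are in the appendices.

## 2 Background on Random Coding with Memory

The source and reproduction alphabets are the same finite set $\mathcal A$. The distortion is either Hamming, $\rho(x,y)=\mathbf 1\{x\ne y\}$, or squared error, $\rho(x,y)=(x-y)^2$ with $\mathcal A\subset\mathbb R$. For words, $\rho$ is the average over letters. Logarithms are natural, and numerical values are quoted in bits. Divergence is denoted by $\mathcal D$.

For a stationary source $P$ with $L$-letter marginals $P_L$, the rate-distortion function is
$$R(P,d)=\lim_{L\to\infty}\frac1L\min\{I(\mathbf X;\mathbf Y):\ \mathbf X\sim P_L,\ \mathbb E\rho(\mathbf X,\mathbf Y)\le d\}.$$
The limit is also an infimum over $L$, and it is convex in $d$.

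For a codebook distribution $Q$, let $V$ range over joint laws with $x$-marginal $P_L$, and define
$$R^{(L)}(P,Q,d)=\inf_{V:\ \mathbb E_V\rho\le d}\frac1L\mathcal D(V\|P_L\times Q_L),\qquad R(P,Q,d)=\liminf_{L\to\infty}R^{(L)}(P,Q,d).$$
The corresponding Lagrangian is
$$F_L(P,Q,\lambda)=\min_V\Big\{\frac1L\mathcal D(V\|P_L\times Q_L)+\lambda\mathbb E_V\rho\Big\}=-\frac1L\mathbb E\log\sum_{\mathbf y}Q_L(\mathbf y)e^{-\lambda L\rho(\mathbf X,\mathbf y)},\tag{1}$$
and by [7, Prop. 1],
$$R^{(L)}(P,Q,d)=\sup_{\lambda\ge0}\{F_L(P,Q,\lambda)-\lambda d\}.\tag{2}$$

A *chain of order $M$* is a time-homogeneous $M$-th order Markov chain with any initial distribution. It is *positive* if it is stationary and all its transition probabilities are strictly positive.

Suppose that $P$ is stationary and ergodic, $Q$ is a positive chain, and $d>0$. Then, almost surely, the probability that a codeword drawn from $Q_L$ $d$-matches the source word is $\exp(-LR(P,Q,d)+o(L))$ [7, Th. 4]. Thus $R(P,Q,d)$ is the coding rate of the random codebook.

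## 3 Natural Type Selection with Markov Codebooks

One iteration of the algorithm in [3] draws codewords from a chain of order $M$, and keeps the first $d$-match for each of several source words. The pooled transition counts of these matches define the next chain. Whatever the initialization or the number of iterations, the codebook remains a chain of order $M$. The target of the algorithm is therefore
$$R_M^*(P,d)=\inf\{R(P,Q,d):\ Q\text{ a positive chain of order }M\}.$$
Our lower bounds hold for all chains of order $M$, positive or not. Nothing below depends on the convergence theorems of [3].

For the block codebooks of [2], the classical bound of Wyner and Ziv [8] limits the loss with blocks of length $M$ to $(r/M)\log|\mathcal A|$. That bound grows with the alphabet and is vacuous at $M=r$. To measure the loss of Markov codebooks, define
$$\Delta_{r,M}(\delta,d)=\sup_{\mathcal A,P}\{R_M^*(P,d)-R(P,\delta)\},$$
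where the supremum is over finite alphabets and positive sources of order $r$. The choice $\delta=d$ gives the rate loss. The choice $\delta<d$ allows the codebook some extra distortion.

## 4 Worst-Case Loss for Markov Sources

The answer is given by a single-letter problem about the offsets of two letters from a common center. The following notation covers both distortion measures.

| | Offset $x\ominus u$ | Cost $\kappa(z,z')$ | Noise law $\mu$ | Admissible $(\delta,d)$ |
|---|---|---|---|---|
| Hamming | $\mathbf 1\{x\ne u\}\in\{0,1\}$ | $\max(z,z')$ | Bernoulli$(\delta)$ | $0<\delta<1,\ \delta\le d\le2\delta-\delta^2$ |
| Squared error | $x-u\in\mathbb R$ | $(z-z')^2$ | $\mathcal N(0,\delta)$ | $0<d\le2\delta$ |

In both cases $\mu$ has second moment $\delta$, and
$$\rho(x,u)=(x\ominus u)^2,\qquad \rho(x,y)\le\kappa(x\ominus u,\ y\ominus u).\tag{3}$$
Over pairs of offsets $(Z,Z')$ with $Z\sim\mu$ and $\mathbb EZ'^2\ge\theta\delta$, define
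$$\psi_\theta(\delta,d)=\inf\{I(Z;Z'):\mathbb E\kappa(Z,Z')\le d\},\qquad \varphi_\theta(\lambda)=\inf\{I(Z;Z')+\lambda\mathbb E\kappa(Z,Z')\}.$$
The constraint on $Z'$ is a lower bound, which keeps the reproduction away from the center.

***Lemma 1:*** Let $(\delta,d)$ be admissible and $0<\theta\le1$. Under Hamming distortion,
$$\psi_1(\delta,d)=2h(\delta)-H(1-d,\ d-\delta,\ d-\delta,\ 2\delta-d),\qquad \psi_\theta(d,d)=h(\theta d)-d\,h(\theta).$$
Under squared error,
$$\psi_1(\delta,d)=-\tfrac12\log\Big(1-\big(1-\tfrac d{2\delta}\big)^2\Big),\qquad \psi_\theta(d,d)=-\tfrac12\log\big(1-\tfrac\theta4\big).$$
In both cases $\psi_1$ is attained by a pair with both marginals $\mu$, and
$$\psi_\theta(\delta,d)=\sup_{\lambda>0,\ 0<\theta'<\theta}\{\varphi_{\theta'}(\lambda)-\lambda d\}.\tag{4}$$

The proof is in Appendix A. We first give the guarantee.

**Theorem 1:** Let $P$ be a stationary Markov source of order $r$, let $M\ge r$, and let $(\delta,d)$ be admissible. Then
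$$R_M^*(P,d)\le R(P,P,d)\le R(P,\delta)+\psi_1(\delta,d).$$

The proof, in Appendix B, starts from an optimal reproduction and draws a second source word from the posterior. Drawing it independently of the first word gives the known factor two [6]. We couple the two words instead, using the symmetric scaling of entropic optimal transport as formulated by Feydy et al. [9, Prop. 3].

Under squared error, $\psi_1$ is the Gaussian distribution-preserving rate-distortion function of Li, Klejsa and Kleijn [10]. Gaussian extremality is also known in that literature (see [11] and its references), so Theorem 1 is close to known material. The next theorem shows that optimizing the chain cannot improve it.

**Theorem 2:** Let $(\delta,d)$ be admissible, $0<\theta\le1$ and $\epsilon>0$. For every sufficiently large $r$ there are a finite alphabet and a positive source $P$ of order $r$ such that
$$R(P,\delta)\le\epsilon,\qquad R(P,Q,d)\ge\psi_\theta(\delta,d)-\epsilon$$
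for every chain $Q$ of order at most $r/\theta$ on that alphabet. Together with Theorem 1, this gives
$$\lim_{r\to\infty}\Delta_{r,r}(\delta,d)=\sup_r\Delta_{r,r}(\delta,d)=\psi_1(\delta,d).$$

In particular, the worst matched-order Hamming loss is exactly one bit, at $d=1/2$. Doubling the codebook order still leaves at least $0.311$ bit. The matched-order loss vanishes only when the distortion reaches $2\delta-\delta^2$ under Hamming distortion, or $2\delta$ under squared error.

The alphabets in Theorem 2 are large, but a sharp threshold holds for binary sources as well. Write $a*b=a+b-2ab$.

**Theorem 3:** Let $\mathcal A=\{0,1\}$ with Hamming distortion. Let $0<\delta<1/2$ and $0<\theta\le1$, and let $\delta_\theta\in(0,\delta]$ solve $h(\delta_\theta)=\theta h(\delta)$.

1. Every stationary Markov source of order $r$ satisfies $R_r^*(P,\delta*\delta)\le R(P,\delta)$.
2. For each $0<d<\delta*\delta_\theta$ there are $c>0$ and $r_0$ with the following property. For all $r\ge r_0$ and $\epsilon>0$, some positive source $P$ of order $r$ has $R(P,\delta)\le\epsilon$, while $R(P,Q,d)\ge c$ for every chain $Q$ of order at most $r/\theta$.

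At $\theta=1$ the two parts meet at $2\delta(1-\delta)$. Taking $d=\delta$ shows that the ratio $R_M^*(P,d)/R(P,d)$ is unbounded over binary sources, even if $M$ is any fixed multiple of $r$.

Both constructions use *keyed sources*. Such a source $P^0$ is stationary, and is defined jointly with a key $S$ that is uniform on a finite set $\mathcal S$. The key determines a *center sequence* $U_t=u(\sigma^tS)$, where $\sigma$ permutes $\mathcal S$ and $u:\mathcal S\to\mathcal A$. Let $\mathbf u_j(s)$ denote $(U_1,\dots,U_j)$ when $S=s$.

Given a chain $Q$ and a joint law $V$ with $x$-marginal $P_L^0$, put
$$\bar R=\tfrac1L\mathcal D(V\|P_L^0\times Q_L),\qquad \bar D=\mathbb E_V\rho(\mathbf X,\mathbf Y).$$
We extend $V$ so that $\mathbf Y$ depends on the key and on all other source variables only through $\mathbf X$. By data processing, any collection $\Omega$ of source variables satisfies
$$I(\Omega;\mathbf Y)\le\mathcal D(V_{\Omega,\mathbf Y}\|V_\Omega\times Q_L)\le L\bar R.\tag{5}$$

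The central estimate says that a chain cannot stay near the center if the states near the center are too few to hold the key.

***Lemma 2:*** Let $\gamma>0$ and $T>M$. Suppose that:

- at most $W$ words $\mathbf w\in\mathcal A^M$ satisfy $\rho(\mathbf u_M(s),\mathbf w)\le\gamma$ for some $s$;
- each $\mathbf y\in\mathcal A^T$ satisfies $\rho(\mathbf u_T(s),\mathbf y)\le\gamma$ for at most $\Lambda$ keys $s$;
- $\Gamma=\log\big(|\mathcal S|/(W\Lambda)\big)>0$.

Then, for every chain $Q$ of order $M$, every $L\ge T$ and every $V$,
$$\mathbb E\rho(\mathbf U,\mathbf Y)\ge\gamma\Big(1-\frac TL-\frac{T\bar R+\log2}{\Gamma}\Big).$$

The keyed sources below are not ergodic. A small perturbation removes this defect.

***Lemma 3:*** Let $P^0$ be a keyed Markov source of order $r$ with $\mathbb E\rho(X_t,U_t)\le\delta$ for all $t$, where $\delta>0$. Suppose that for some $\lambda>0$,
$$\liminf_{L\to\infty}\ \inf_QF_L(P^0,Q,\lambda)\ge A,$$
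where $Q$ ranges over chains of order $M$. Then for every $\epsilon>0$ there is a positive source $P$ of order $r$, on the same alphabet, with $R(P,\delta)\le\epsilon$ and $R(P,Q,d)\ge A-\lambda d-\epsilon$ for all such $Q$ and all $d$.

Both lemmas are proved in Appendix C.

In the construction for Theorem 2, a letter at offset $z$ carries a number of key symbols roughly proportional to $z^2$. The key is just small enough to fit into $r$ source letters. A chain of order $r/\theta$ must then keep $\mathbb EZ'^2$ above roughly $\theta\delta$, which is the constraint defining $\psi_\theta$. The details are in Appendix D. For Theorem 3, proved in Appendix E, the key is stored in the rotation classes of binary noise words.

## 5 Toy Example

The mechanism is already visible at first order, under squared error with $\delta=d=1$. For a large integer $p$, take the alphabet of all points
$$pa\quad\text{and}\quad pa\pm(1-b/p^2),\qquad a,b\in\{0,\dots,p-1\}.$$
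The key is a uniform pair $(a,b)$, and $\sigma$ swaps its entries. The source alternates between $pa\pm(1-b/p^2)$ and $pb\pm(1-a/p^2)$, with independent fair signs $Z_t$.

Each source letter reveals the key, so the source is first-order Markov. The center sequence $pa,pb,pa,\dots$ has distortion at most $1$ and rate zero. However, a first-order chain that emits $pa$ forgets $b$.

Lemma 2 applies with $M=1$, $T=2$, $\gamma=(1-1/p)^2$, $W=p$, $\Lambda=1$ and $\Gamma=\log p$. Put $\lambda=\frac14\log3$ and $A=\log2-h(\frac14)+\lambda$, and consider any $V$ with $\bar R+\lambda\bar D\le A$. Let $(Z,Z')$ be $(Z_t,Y_t-U_t)$ at a uniformly chosen time. Below, $o(1)$ vanishes as $L\to\infty$ and then $p\to\infty$, uniformly in $Q$ and $V$.

The moment $\mathbb EZ'^2$ is bounded because $\bar D$ is, and Lemma 2 gives $\mathbb EZ'^2\ge1-o(1)$. Hence
$$\bar D=\mathbb E(Z-Z')^2+o(1)\ge2-2\mathbb EZZ'-o(1).$$
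Either $|Z'|\le1$ or $|Z'|\ge p-1$, and the second case contributes at most $\mathbb EZ'^2/(p-1)$ to $\mathbb EZZ'$.

Guess $Z$ by a random sign with conditional mean $Z'\mathbf 1\{|Z'|\le1\}$, and let $q$ be the error probability. Then $\mathbb EZZ'\le1-2q+o(1)$, so $\bar D\ge4q-o(1)$. By (5) and Fano's inequality,
$$\bar R\ge\tfrac1LI(\mathbf Z;\mathbf Y|S)\ge\log2-H(Z|Z')\ge\log2-h(q).$$
The function $\log2-h(q)+4\lambda q$ has its minimum $A$ at $q=1/4$. Thus $\inf_QF_L(P^0,Q,\lambda)\ge A-o(1)$. Lemma 3, rescaling of the alphabet, and Theorem 1 now give, for every $d>0$,
$$0.188\text{ bit}<\log2-h(\tfrac14)\le\Delta_{1,1}(d,d)\le\tfrac12\log\tfrac43<0.208\text{ bit}.$$

## 6 Conclusion

On a common finite alphabet, a Markov codebook of the source's order loses at most $h(d)$ under Hamming distortion and $\frac12\log\frac43$ under squared error. Neither bound can be lowered uniformly over orders and alphabets, whatever method is used to train the chain. Matching the order therefore gives an alphabet-free guarantee, but does not in general reach the rate-distortion bound.

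The extremal sources are small perturbations of nonergodic ones, and no claim is made about typical sources. The exact worst case at a fixed order remains open, as does the sharpness of $\psi_\theta$ for $\theta<1$.

## Appendix A - Proof of Lemma 1: The Single-Letter Problem

*Hamming distortion.* Multiplying $Z'$ by an independent Bernoulli variable increases neither $I(Z;Z')$ nor $\mathbb E\kappa$. We may therefore assume $\mathbb EZ'=\theta\delta$.

If $\theta=1$ and $\mathbb E\kappa=d'$, the joint law is $(1-d',d'-\delta,d'-\delta,2\delta-d')$. Its mutual information is convex in $d'$ and vanishes at $d'=2\delta-\delta^2$. The minimum over $d'\le d$ is thus at $d'=d$. If $d=\delta$, the cost constraint forces $Z'\le Z$, and $I(Z;Z')=h(\theta d)-d\,h(\theta)$.

*Squared error.* Put $s^2=\mathbb EZ'^2$ and $c=\mathbb EZZ'/(s\sqrt\delta)$. Applying the Gaussian rate-distortion bound to the best linear estimate of $Z$ gives $I(Z;Z')\ge-\frac12\log(1-c^2)$. Equality holds for centered jointly Gaussian pairs. The cost constraint reads
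$$c\ge\frac{\delta-d+s^2}{2s\sqrt\delta},$$
and the right side increases with $s$ when $s^2\ge\delta-d$. In both stated cases the optimum is therefore at $s^2=\theta\delta$. This gives $c=1-d/(2\delta)$ when $\theta=1$, and $c=\sqrt\theta/2$ when $d=\delta$.

*Duality.* Mutual information is convex in the channel, and both constraints are linear in it. So $\psi_\theta(\delta,\cdot)$ is convex and nonincreasing. Under Hamming distortion it is lower semicontinuous by compactness. Under squared error it is finite on $(0,\infty)$, and so has a supporting line at $d$. In either case
$$\psi_\theta(\delta,d)=\sup_{\lambda>0}\{\varphi_\theta(\lambda)-\lambda d\}.$$
Finally, $\theta\mapsto\varphi_\theta(\lambda)$ is nondecreasing, convex and finite on an open interval containing $(0,1]$. It is therefore continuous there, which gives (4). ∎

## Appendix B - Proof of Theorem 1: Coupling the Source with Itself

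*Step 1: a coupling inequality.* Let $\pi$ be a law on a finite set. Let $k$ be a symmetric matrix and $a$ a vector, both with positive entries, such that $k-aa^\top$ is positive semidefinite. We claim that some pair $(X,Y)$ with both marginals $\pi$ satisfies
$$I(X;Y)-\mathbb E\log k(X,Y)\le-2\mathbb E\log a(X).\tag{6}$$

Restrict to the support of $\pi$. On positive vectors $v$, the function $2\sum_x\pi(x)\log v(x)-v^\top kv$ tends to $-\infty$ at the boundary and at infinity. It therefore has a maximizer, at which $v(x)(kv)(x)=\pi(x)$. Hence $v(x)k(x,y)v(y)$ is a joint law with both marginals $\pi$.

For this law, the left side of (6) equals $2\mathbb E\log(v(X)/\pi(X))$. Moreover $(a^\top v)^2\le v^\top kv=1$, so Jensen's inequality gives
$$\mathbb E\log\frac{a(X)v(X)}{\pi(X)}\le\log a^\top v\le0.$$
This proves (6).

*Step 2: one letter.* Fix $\lambda>0$ and put $k_1=e^{-\lambda\kappa}$. There is a positive function $\nu$ such that $V_1(z,z')=\nu(z)k_1(z,z')\nu(z')$ has both marginals $\mu$.

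- Under Hamming distortion, this follows from the maximization in Step 1.
- Under squared error, let $V_1$ be the centered Gaussian density with variances $\delta$ and correlation $c\in(0,1)$, where $\lambda=c/(2\delta(1-c^2))$. Then $\nu(z)\propto\exp(-z^2/(2\delta(1+c)))$.

Put $a_1(z)=\mu(z)/\nu(z)=\int k_1(z,z')\nu(z')\,dz'$, with a sum in the Hamming case. Then
$$-2\log a_1(z)=\alpha+\beta z^2\quad\text{with }\beta\ge0.$$
Under squared error this follows from the formula for $\nu$. Under Hamming distortion it follows from $k_1(0,\cdot)\ge k_1(1,\cdot)$.

Any law $V'$ with both marginals $\mu$ satisfies $I(Z;Z')+\lambda\mathbb E\kappa=\mathcal D(V'\|V_1)+\alpha+\beta\delta$. Taking the optimal pair of Lemma 1 gives
$$\alpha+\beta\delta\le\psi_1(\delta,d)+\lambda d.\tag{7}$$

*Step 3: words.* The kernel $k_1$ is positive semidefinite, being either the Gaussian kernel or the matrix with rows $(1,e^{-\lambda})$ and $(e^{-\lambda},e^{-\lambda})$. Write $k_1(z,z')=\langle\Phi(z),\Phi(z')\rangle$ in a Hilbert space. The vector $m=\int\Phi(z)\nu(z)\,dz$ has norm one because $V_1$ has total mass one, and $a_1(z)=\langle\Phi(z),m\rangle$.

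For a word $\mathbf u$, define
$$k(\mathbf x,\mathbf y)=\prod_tk_1(x_t\ominus u_t,\ y_t\ominus u_t),\qquad a(\mathbf x)=\prod_ta_1(x_t\ominus u_t).$$
Then $k$ is the Gram matrix of the vectors $\bigotimes_t\Phi(x_t\ominus u_t)$, and $a$ lists their components along the unit vector $m^{\otimes L}$. So $k-aa^\top$ is positive semidefinite.

Now take any $(\mathbf X,\mathbf U)$ with $\mathbf X\sim P_L$ and $\mathbb E\rho(\mathbf X,\mathbf U)\le\delta$. For each $\mathbf u$, apply (6) to the law of $\mathbf X$ given $\mathbf U=\mathbf u$. This produces $\mathbf Y\sim P_L$, and by (3),
$$\tfrac1LI(\mathbf X;\mathbf Y|\mathbf U)+\lambda\mathbb E\rho(\mathbf X,\mathbf Y)\le\alpha+\beta\delta.$$
Since $I(\mathbf X;\mathbf Y)\le I(\mathbf X;\mathbf U)+I(\mathbf X;\mathbf Y|\mathbf U)$, inequality (7) gives
$$F_L(P,P,\lambda)-\lambda d\le\tfrac1LI(\mathbf X;\mathbf U)+\psi_1(\delta,d).$$
This also holds at $\lambda=0$. Apply (2), minimize over $\mathbf U$, and let $L\to\infty$. The result is the second inequality of the theorem.

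For the first inequality, mix the transition probabilities of $P$ with uniform ones, giving the latter weight $\eta$. The resulting positive chain satisfies $Q_L\ge C_\eta(1-\eta)^LP_L$ with $C_\eta>0$. Hence $R(P,Q,d)\le R(P,P,d)-\log(1-\eta)$, and we let $\eta\to0$. ∎

## Appendix C - Proofs of Lemmas 2 and 3: Keyed Sources

*Proof of Lemma 2.* Assume $\bar R<\infty$. For $0\le t\le L-T$, let $G_t$ be the event that $\rho(U_{t+1}^{t+j},Y_{t+1}^{t+j})\le\gamma$ for both $j=M$ and $j=T$. Put
$$D_i=\mathbb E\,\mathcal D\big(V_{Y_i|S,Y_1^{i-1}}\,\|\,Q_{Y_i|Y_1^{i-1}}\big).$$
By (5) and the chain rule, $\sum_iD_i\le L\bar R$.

Fix $t$. Let $\widetilde V$ be the law under which $(S,Y_1^{t+M})$ is distributed as under $V$, and the next $T-M$ letters follow the transitions of $Q$. Each value $(s,\mathbf w)$ of $(\sigma^tS,Y_{t+1}^{t+M})$ has probability at most $1/|\mathcal S|$. Summing over the at most $W$ words $\mathbf w$ compatible with $G_t$,
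$$\widetilde V(G_t)\le\frac1{|\mathcal S|}\sum_{\mathbf w}\sum_{\mathbf v\in\mathcal A^{T-M}}Q(\mathbf v|\mathbf w)\,\#\{s:\rho(\mathbf u_T(s),\mathbf{wv})\le\gamma\}\le\frac{W\Lambda}{|\mathcal S|}=e^{-\Gamma}.$$
Data processing for the indicator of $G_t$ gives
$$\Gamma\,V(G_t)\le\log2+\sum_{i=t+M+1}^{t+T}D_i.$$
Each $D_i$ occurs for at most $T$ values of $t$, so
$$\sum_tV(G_t)\le L(\log2+T\bar R)/\Gamma.\tag{8}$$

We finish with a covering argument familiar from ergodic theory. Scan a realization starting at $t=0$. If $G_t$ holds, advance one letter. Otherwise advance over a stretch of $M$ or $T$ letters whose average distortion exceeds $\gamma$. Stop when $t>L-T$. The stretches are disjoint and cover at least $L-T-\sum_t\mathbf 1_{G_t}$ letters. Therefore
$$L\rho(\mathbf U,\mathbf Y)\ge\gamma\Big(L-T-\sum_t\mathbf 1_{G_t}\Big).$$
Take expectations and use (8). ∎

*Proof of Lemma 3.* Choose $L>\max(r,M)$ so large that
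$$\inf_QF_L(P^0,Q,\lambda)\ge A-\frac\epsilon3,\qquad\frac{M\log|\mathcal A|}L\le\frac\epsilon3,\qquad\frac{\log|\mathcal S|}L\le\frac\epsilon2.$$

Mix $P^0_{r+1}$ with the uniform law on $\mathcal A^{r+1}$, giving the latter weight $\eta$. The mixture is strictly positive, and its first and last $r$ coordinates have the same law. It is therefore the $(r+1)$-letter marginal of a positive chain $P^\eta$ of order $r$.

As $\eta\to0$, the Markov product formula gives $P_L^\eta(\mathbf x)\to P_L^0(\mathbf x)$ on the support of $P_L^0$. Hence $P_L^\eta\to P_L^0$ in total variation.

Encoding to the nearest word $\mathbf u_L(s)$ has rate at most $\epsilon/2$, and its distortion under $P^\eta$ is at most $\delta+o(1)$. The function $R(P^\eta,\cdot)$ is convex and bounded by $\log|\mathcal A|$ on $[0,\infty)$. So $R(P^\eta,\delta)\le\epsilon$ for small $\eta$.

By (1), $F_L$ is the expectation of a function with values in $[0,\lambda\max\rho]$, whatever $Q$ is. So for small $\eta$ we also have $\inf_QF_L(P^\eta,Q,\lambda)\ge A-2\epsilon/3$. Fix such a source $P=P^\eta$.

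It remains to pass to longer words. Given $Q$, let $\bar Q$ be the law of the letters that its transitions generate after a uniformly chosen state in $\mathcal A^M$. This is again a chain of order $M$. For every state $\mathbf w$ and every $\mathbf y\in\mathcal A^L$,
$$Q(\mathbf y|\mathbf w)\le|\mathcal A|^M\bar Q_L(\mathbf y).$$
In a word of length $n$, apply this bound to each complete block of $L$ letters after the first $M$ letters. Discard the nonnegative distortion outside those blocks. By (1) and the stationarity of $P$,
$$nF_n(P,Q,\lambda)\ge\Big\lfloor\frac{n-M}L\Big\rfloor\big(LF_L(P,\bar Q,\lambda)-M\log|\mathcal A|\big).$$
Thus $\liminf_nF_n(P,Q,\lambda)\ge A-\epsilon$, and (2) completes the proof. ∎

## Appendix D - Proof of Theorem 2: Storing the Key in the Noise

*Step 1: parameters.* By (4), choose $\lambda>0$ and $\theta'<\theta$ such that $\varphi=\varphi_{\theta'}(\lambda)$ satisfies $\varphi-\lambda d\ge\psi_\theta(\delta,d)-\epsilon$.

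Next choose a finitely supported offset law $\hat\mu$, with rational masses and second moment $\hat\delta<\delta$. We require that $\theta\hat\delta>\theta'\delta$, and that
$$Z\sim\hat\mu,\quad\mathbb EZ'^2\ge\theta'\delta\quad\Longrightarrow\quad I(Z;Z')+\lambda\mathbb E\kappa(Z,Z')\ge\varphi-\epsilon.\tag{9}$$

To see that this is possible, note that for any $\zeta>0$ we can choose $\hat\mu$ so that $Z\sim\hat\mu$ couples to some $Z^\circ\sim\mu$ with $\mathbb E(Z-Z^\circ)^2\le\zeta^2$. Make $Z^\circ-Z-Z'$ a Markov chain. Then
$$I(Z^\circ;Z')\le I(Z;Z'),\qquad\sqrt{\mathbb E\kappa(Z^\circ,Z')}\le\sqrt{\mathbb E\kappa(Z,Z')}+\zeta.$$
Only pairs with $\mathbb E\kappa(Z,Z')\le\varphi/\lambda$ could violate (9). So a small enough $\zeta$ gives both requirements.

Let $\mathcal Z$ be the support of $\hat\mu$ together with $0$. Fix:

- a number $\gamma$ with $\theta'\delta<\gamma<\theta\hat\delta$;
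- a length $\ell$ for which at least $e^{\ell(H(\hat\mu)-\epsilon)}$ words of length $\ell$ have type exactly $\hat\mu$;
- an integer $J$ with $J(\theta\hat\delta-\gamma)>2$, and the weights $w(z)=\lfloor Jz^2\rfloor$.

Put $M=\lfloor r/\theta\rfloor$ and $k=\lfloor J\hat\delta(r-2\ell)\rfloor$. For every sufficiently large $r$,
$$k>(2+J\gamma)M.\tag{10}$$
Fix such an $r$. Let $T>\max(M,k)$ be a multiple of $\ell$. In the Hamming case, where $\gamma<1$, require also $(1-\gamma)T\ge k$. Finally, let $p$ be a prime that is large compared with all these parameters.

*Step 2: the alphabet.* A letter is a tuple
$$(\tau,\ z,\ \xi,\ a_0,\dots,a_{w(z)}),\qquad\tau\in\mathbb Z_T,\quad z\in\mathcal Z,\quad\xi,a_i\in\mathbb F_p,$$
with $\xi=0$ whenever $z=0$. Its *cell* is $(\tau,a_0)$. Each cell contains exactly one letter with $z=0$, called its center.

Under squared error we place the letters on the real line. The centers go to distinct multiples of $p$. A letter with $z\ne0$ goes to offset $z(1+\omega)$ from its center, with a different $\omega\in[0,1/p)$ for each letter. For large $p$ these points are distinct, and every letter has squared distance greater than $\gamma T$ from the centers of all other cells.

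*Step 3: the source.* We use Reed–Solomon encoding [12]. Choose distinct points $\alpha_{\tau,i}\in\mathbb F_p$ for $\tau\in\mathbb Z_T$ and $0\le i\le\max_{\mathcal Z}w$. The key is $S=(f,\tau_0)$, where $f$ is a polynomial over $\mathbb F_p$ of degree less than $k$ and $\tau_0\in\mathbb Z_T$. Thus $|\mathcal S|=Tp^k$. The permutation $\sigma$ adds one to $\tau_0$.

At time $t$ the phase is $\tau=\tau_0+t$. Divide time into frames of length $\ell$, starting where $\ell$ divides $\tau$. In each frame, independently, draw the noise values $Z_t$ uniformly from the words of type $\hat\mu$. Draw also independent uniform tags $\xi_t\in\mathbb F_p$. Set
$$X_t=\big(\tau,\ Z_t,\ \xi_t\mathbf 1\{Z_t\ne0\},\ f(\alpha_{\tau,0}),\dots,f(\alpha_{\tau,w(Z_t)})\big),\qquad U_t=\big(\tau,0,0,f(\alpha_{\tau,0})\big).$$
This source $P^0$ is stationary, and $\mathbb E\rho(X_t,U_t)\le\hat\delta(1+1/p)^2\le\delta$ for large $p$.

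A letter displays $1+w(Z_t)\ge JZ_t^2$ values of $f$. Among any $r$ consecutive letters, at least $r-2\ell$ lie in complete frames. These display at least $k$ values, at distinct points because $r\le T$.

The last $r$ letters therefore determine $f$, the phase, and the elapsed part of the current frame. These data determine the law of the next letter given the whole past. So $P^0$ is Markov of order $r$.

*Step 4: the hypotheses of Lemma 2.* Suppose that a word of length $M$ is within distortion $\gamma$ of some $\mathbf u_M(s)$. Then its labels satisfy $\sum_iz_i^2\le\gamma M$. Under Hamming distortion, this is because each letter with $z_i=1$ is an error. Under squared error, each letter must lie in the correct cell, where its distance from the center is at least $|z_i|$.

At most $p^{2+Jz^2}$ letters have a given pair $(\tau,z)$. We may thus take
$$W=(T|\mathcal Z|)^Mp^{(2+J\gamma)M}.$$

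A word of length $T$ within distortion $\gamma$ of $\mathbf u_T(s)$ has the correct $a_0$ in at least $k$ positions. Given the word, that set of positions and $\tau_0$ determine $f$. We may thus take $\Lambda=T2^T$. By (10), $\Gamma\to\infty$ as $p\to\infty$.

*Step 5: the lower bound.* Let $Q$ be any chain of order $M$, and let $V$ attain $F_L(P^0,Q,\lambda)$. We show that $\bar R+\lambda\bar D\ge\varphi-3\epsilon$ when $p$, and then $L$, is large enough. We may assume $\bar R+\lambda\bar D\le\varphi$, which makes all the estimates below uniform in $Q$.

Let $Z_t'=Y_t\ominus U_t$, and let $(Z,Z')$ be $(Z_t,Z_t')$ at a uniformly chosen time. Then $Z\sim\hat\mu$. We need three estimates.

First, Lemma 2 and $\gamma>\theta'\delta$ give $\mathbb EZ'^2\ge\theta'\delta$.

Second, $Z_t'$ is a function of $(S,\mathbf Y)$, and at least $L-2\ell$ letters lie in complete frames. By (5),
$$L\bar R\ge H(\mathbf Z|S)-H(\mathbf Z|S,\mathbf Y)\ge(L-2\ell)(H(\hat\mu)-\epsilon)-LH(Z|Z').$$
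Hence $\bar R\ge I(Z;Z')-\epsilon-2\ell H(\hat\mu)/L$.

Third, $\mathbb E\kappa(Z,Z')\le\bar D+o(1)$ as $p\to\infty$. Under squared error this follows from $\sqrt{\mathbb E\kappa}\le\sqrt{\bar D}+\sqrt\delta/p$. Under Hamming distortion,
$$\kappa(Z_t,Z_t')-\rho(X_t,Y_t)=\mathbf 1\{Z_t=1,\ Y_t=X_t\},$$
and on that event the third field of $Y_t$ equals $\xi_t$. By Fano's inequality, the latter has probability at most $(I(\xi_t;Y_t)+\log2)/\log p$. The tags are independent, so (5) gives $\sum_tI(\xi_t;Y_t)\le L\bar R$. Therefore
$$\mathbb E\kappa(Z,Z')\le\bar D+(\varphi+\log2)/\log p.$$

Substituting the three estimates in (9) gives $\bar R+\lambda\bar D\ge\varphi-3\epsilon$. Lemma 3 now yields a positive source of order $r$ with $R(P,\delta)\le\epsilon$ and
$$R(P,Q,d)\ge\varphi-\lambda d-4\epsilon\ge\psi_\theta(\delta,d)-5\epsilon$$
for all chains of order $M$, which include those of lower order. Replacing $\epsilon$ by $\epsilon/5$ proves the theorem. ∎

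## Appendix E - Proof of Theorem 3: Binary Sources

*Part 1.* Given $(\mathbf X,\mathbf U)$ with distortion at most $\delta$, draw $\mathbf Y$ as a conditionally independent copy of $\mathbf X$ given $\mathbf U$. Then $\mathbf Y\sim P_L$ and $I(\mathbf X;\mathbf Y)\le I(\mathbf X;\mathbf U)$.

With $q_t=\mathbb P(X_t\ne U_t|\mathbf U)$, the distortion of $\mathbf Y$ is the mean of $2q_t(1-q_t)$. This function of $q_t$ is concave, and increasing on $[0,1/2]$, so the mean is at most $\delta*\delta$. Thus $R(P,P,\delta*\delta)\le R(P,\delta)$, and the last paragraph of Appendix B gives the claim.

*Part 2, parameters.* Choose $0<\gamma<\delta_\theta$ and $d_1>d$ with $\delta*\gamma>d_1$. For an integer $b$, put
$$\ell=b^2,\qquad N=b^2+2b+2,\qquad j=\lfloor\delta\ell\rfloor,\qquad C=\lceil\ell/(\tfrac12-\delta)^2\rceil.$$
A *frame* consists of the header $1^{b+1}0$ and then $b$ groups, each made of $b$ data bits and a $0$. It has length $N$ and holds $\ell$ data bits. In a sequence of frames, $b+1$ consecutive ones occur only in headers.

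The words of length $\ell$ and weight $j$ fall into at least $\binom\ell j/\ell$ classes under cyclic rotation. Reserve $C$ of them as *index classes* $I_1,\dots,I_C$, and let $K$ be the number of remaining classes. As $b\to\infty$, $(\log K)/N\to h(\delta)$. Fix $b$ so large that $C>2/\theta$, $\gamma N\le\delta\ell$, and
$$\beta:=\frac{\theta\log K-\log2}N-h(\gamma)>0,\qquad\delta*\gamma-\Big(\delta-\frac jN\Big)>d_1.\tag{11}$$

For large $r$, put $M=\lfloor r/\theta\rfloor$, $g=\lfloor r/N\rfloor-1$, $n=Cg$ and $T=nN$. Then $M<T\le CM$.

*The source.* A message $m$ is a sequence of $g-1$ unreserved classes. It has a codeword $\mathbf c(m)\in\{0,1\}^n$, chosen below. The key consists of $m$ and a phase in $\mathbb Z_T$, so $|\mathcal S|=TK^{g-1}$.

The center sequence repeats a period of $n$ frames. All data bits in the $i$-th frame equal $c_i(m)$. The frames of a period are assigned the classes
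$$I_1,\ m,\ I_2,\ m,\ \dots,\ I_C,\ m.$$
The source adds to the data bits of each frame, modulo two, an independent uniform word from that frame's class. It is stationary, and $\mathbb E\rho(X_t,U_t)=j/N\le\delta$.

Any $r$ consecutive letters reveal the frame boundaries and contain $g$ complete frames. Since $j<\ell/2$, each complete frame reveals its center bit by majority, and hence its class. Any $g$ consecutive classes include one index class and every entry of $m$. So the last $r$ letters determine the message, the phase, and the elapsed part of the current frame. The source is therefore Markov of order $r$.

*The hypotheses of Lemma 2.* Draw the codewords independently and uniformly. Fix $\mathbf y\in\{0,1\}^T$, a message, and phase zero. The number of data positions where $\mathbf y$ differs from the center is a sum of $n$ independent variables in $[0,\ell]$, each with mean $\ell/2$. Since $\gamma T\le\delta n\ell$, Hoeffding's inequality bounds the probability of distortion at most $\gamma$ by
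$$e^{-2n(1/2-\delta)^2}\le e^{-2\ell g}.$$

There are at most $e^{\ell g}$ messages. The probability that some $\mathbf y$ is this close to $T$ different messages is therefore at most $2^Te^{-\ell gT}<1$. Fix codewords for which this does not happen. Other phases only rotate the coordinates, so we may take $\Lambda=T^2$.

There are at most $N2^{M/N+2}$ center words of length $M$. Each has at most $e^{Mh(\gamma)}$ words within distortion $\gamma$. Taking $W$ to be the product, we get, for large $r$,
$$\Gamma\ge\beta M-O(\log M)\ge\beta M/2.$$
Lemma 2 now gives
$$\bar e:=\mathbb E\rho(\mathbf U,\mathbf Y)\ge\gamma\Big(1-\frac TL-\frac{2C\bar R}\beta-\frac{2\log2}{\beta M}\Big).\tag{12}$$

*The lower bound.* Put $Z_t=X_t\oplus U_t$ and $Z_t'=Y_t\oplus U_t$. Given $S$, the bits $Z_t$ in one residue class modulo $N$ lie in different frames, and so are independent. Summing over the residue classes and using (5),
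$$\sum_tI(Z_t;Z_t'|S)\le NL\bar R.$$

Given $S=s$, let $q_t$ and $e_t$ be the means of $Z_t$ and $Z_t'$. By rotation invariance, $q_t=j/\ell\le\delta$ at data positions, while $q_t=0$ elsewhere. Pinsker's inequality gives
$$\mathbb P(X_t\ne Y_t|S=s)\ge q_t*e_t-\sqrt{\tfrac12I(Z_t;Z_t'|S=s)}.$$
Moreover $q_t*e_t\ge\delta*e_t-(\delta-q_t)$. Averaging over $s$ and $t$, and using Jensen's inequality for the square root,
$$\bar D\ge\delta*\bar e-\Big(\delta-\frac jN\Big)-\sqrt{N\bar R/2}.\tag{13}$$

The function $\delta*\bar e$ increases with $\bar e$. By (11)–(13), there is therefore an $R_0>0$, independent of $r$, such that $\bar R\le R_0$ implies $\bar D\ge d_1$. This holds for all large $r$, and then for all large $L$, uniformly in $Q$ and $V$.

With $\lambda=R_0/d_1$, it follows that $\bar R+\lambda\bar D\ge\lambda d_1$ for every $V$. Put $c=\lambda(d_1-d)/2$. Lemma 3, applied with $A=\lambda d_1$ and with $\min(\epsilon,c)$ in place of $\epsilon$, completes the proof. ∎

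## References

[1] R. Zamir and K. Rose, "Natural type selection in adaptive lossy compression," *IEEE Trans. Inf. Theory*, vol. 47, 2001.

[2] A. Elshafiy, M. Namazi, R. Zamir and K. Rose, "On-the-fly stochastic codebook re-generation for sources with memory," in *Proc. IEEE Information Theory Workshop*, 2021.

[3] A. Elshafiy and K. Rose, "Asymptotically optimal stochastic lossy coding of Markov sources," arXiv:2211.04535, 2022.

[4] Y. Steinberg and M. Gutman, "An algorithm for source coding subject to a fidelity criterion, based on string matching," *IEEE Trans. Inf. Theory*, vol. 39, 1993.

[5] E.-H. Yang and J. C. Kieffer, "On the performance of data compression algorithms based upon string matching," *IEEE Trans. Inf. Theory*, vol. 44, 1998.

[6] Y. Blau and T. Michaeli, "Rethinking lossy compression: The rate-distortion-perception tradeoff," in *Proc. ICML*, 2019.

[7] M. T. Harrison, "The generalized asymptotic equipartition property: Necessary and sufficient conditions," arXiv:0711.2666, 2007.

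[8] A. D. Wyner and J. Ziv, "Bounds on the rate-distortion function for stationary sources with memory," *IEEE Trans. Inf. Theory*, vol. 17, 1971.

[9] J. Feydy, T. Séjourné, F.-X. Vialard, S. Amari, A. Trouvé and G. Peyré, "Interpolating between optimal transport and MMD using Sinkhorn divergences," arXiv:1810.08278, 2018.

[10] M. Li, J. Klejsa and W. B. Kleijn, "On distribution preserving quantization," arXiv:1108.3728, 2011.

[11] "The distortion-rate-perception function of spherical sources with limited common randomness," arXiv:2612.16018, 2026.

[12] I. S. Reed and G. Solomon, "Polynomial codes over certain finite fields," *J. Soc. Indust. Appl. Math.*, vol. 8, 1960.
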